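\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^\intercal}

\title{The Lai--Robbins--Wei Theorem for Quantile and Huber Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lai, Robbins and Wei proved in 1978 that least squares with a fixed design and finite error variance is strongly consistent as soon as the smallest eigenvalue of the Gram matrix diverges. For least absolute deviations, quantile regression and Huber regression, the known results impose further restrictions on the design. We show that, for convex Lipschitz losses with the usual local curvature, the least squares condition is necessary and sufficient. The design is arbitrary if the errors have a moment of some order $p>1$, and no moment is needed if the regressors are bounded. A counterexample shows that moments of all orders $p<1$ do not suffice.
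\end{abstract}

\section{Problem Description}

Let $x_1,x_2,\ldots\in\R^d$ be nonrandom, with $d$ fixed, and let
\[
y_i=x_i\T\theta^*+e_i,
\]
where the errors $e_i$ are independent. Write $V_n=\sum_{i\le n}x_ix_i\T$, $\lambda_n=\lambda_{\min}(V_n)$ and $\|\beta\|_{V_n}^2=\beta\T V_n\beta$. We suppose that $V_{n_0}$ is invertible for some $n_0$, and consider only sample sizes $n\ge n_0$. For a convex $1$-Lipschitz loss $\rho$ with right derivative $\psi$, let $\hat\theta_n$ be any minimizer of
\begin{equation}\label{eq.est}
\sum_{i\le n}\rho(y_i-x_i\T\theta).
\end{equation}
This covers least absolute deviations (LAD), quantile regression and, after rescaling, Huber regression.

For least squares with i.i.d.\ centered errors of finite positive variance, consistency is completely understood. The condition $\lambda_n\to\infty$ is necessary \citep{drygas}, and it implies almost sure convergence with no other assumption on the design \citep{lrw78,lrw79}. The problem considered here is whether the same holds for \eqref{eq.est}.

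Strong consistency of such estimators has been studied for a long time; see \citet{chengli}, \citet{chenwu} and the monograph of \citet{chenzhao}. The standard sufficient conditions prescribe a rate of decay for the maximal leverage $d_n=\max_{i\le n}x_i\T V_n^{-1}x_i$. The rate is about $1/\log n$ for bounded $\psi$ \citep{chenzhao}, and polynomial under moment conditions on $\psi$ \citep{zhao,wanghu}. These results need no moment of $e_i$ when $\psi$ is bounded, but even $d_n\to0$ is strictly stronger than $\lambda_n\to\infty$. Conditions for consistency of LAD are also examined by \citet{czw}. \citet{chy} state a counterpart of the least squares theorem for quasi-likelihood, with a smooth link, additive noise and bounded regressors. To our knowledge, the sufficiency of $\lambda_n\to\infty$ for \eqref{eq.est} has remained open, even for LAD with Gaussian errors.

The objective \eqref{eq.est} has a link function too. At $\theta^*+\beta$, its expected gradient is $\sum_{i\le n}\mu_i(x_i\T\beta)x_i$, where
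\[
\mu_i(t)=-\E\,\psi(e_i-t).
\]
This link is bounded, and its values far from zero reflect the tails of $e_i$. \citet{feng} deal with bounded links in pseudo log-likelihood estimation by replacing the link outside the range of predictors that matters. They do so to make the estimator exist. We make such a replacement for each observation separately, in order to discard the part of the error tail that lies beyond that range. We then bound the modified estimator uniformly over time and over designs, and show that it eventually equals the original one.

The result (Theorem~\ref{thm.main}) is that, under a local condition on $\mu_i$, the estimator is strongly consistent exactly when $\lambda_n\to\infty$, provided that $\sup_i\E\min\{|e_i|,1+\|x_i\|\}^p<\infty$ for some $p>1$. The main new part is sufficiency.

\section{Counter-Examples}

Simple designs satisfy $\lambda_n\to\infty$ and violate the leverage conditions. For the bounded design $x_i=(1,(i\log(i+1))^{-1/2})$, both $\lambda_n$ and $1/d_n$ are of order $\log\log n$. For $x_i=(1,2^i)$, the leverage does not tend to zero at all.

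On the other hand, the leverage conditions cannot be dropped without some condition on the tails, although $\psi$ is bounded.

\begin{proposition}\label{prop.counter}
Let the $e_i$ be i.i.d.\ with median zero and a density bounded by $f_\infty$, and suppose that $\limsup_{t\to\infty}t\,\PP(|e_1|>t)=\infty$. There is a design in $\R^2$ with $\lambda_n\to\infty$ for which every choice of LAD estimator satisfies $\limsup_n\|\hat\theta_n-\theta^*\|\ge1$ almost surely.
\end{proposition}

An example is the density proportional to $\log(2+|z|)/(1+z^2)$, which has all moments of order below $1$.

\begin{proof}
By equivariance, take $\theta^*=0$. Fix $t_0$ with $\PP(|e_1|>t_0)\le1/20$, and let $\Lambda=4(2+8f_\infty)$. We build the design in stages. Each stage begins with the points $(1,0)$ and $(0,1)$, so $\lambda_n\to\infty$. Let $W$ be the sum of the first coordinates of all points so far. For a large integer $K\ge5$, put
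\[
a=4(W+\Lambda)/K\le1,\qquad J=\lfloor1/(a^2K)\rfloor .
\]
The stage continues with $J$ blocks. Block $j$ has $K$ ordinary points $(a,B_j)$ and one extreme point $(0,KB_j/2)$. Here $B_j$ is $(t_0+1)/a$ times the sum of the second coordinates of all points before the block.

Call a block bad if at least $0.9K$ of its ordinary errors lie in $[-t_0,t_0]$ and its extreme error exceeds $K(t_0+1)$ in absolute value. Blocks are bad independently, each with probability at least $\frac12\PP(|e_1|>K(t_0+1))$. Since $J$ grows linearly in $K$, we can choose $K$ so that some block is bad with probability at least $3/4$. With $i$ running over the ordinary points of the stage, define
\[
G=a\max_k\Big|\sum_{i\le k}\operatorname{sign}(e_i)\Big|+2a\,\#\{i:|e_i|\le2a\}.
\]
Doob's inequality and $a^2JK\le1$ give $\E G\le2+8f_\infty$. Thus, with probability at least $1/2$, some block is bad and $G\le\Lambda$. By independence, this happens in infinitely many stages almost surely.

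Consider the end of a bad block $j$ in such a stage, and suppose that a minimizer $\theta=(\alpha,\beta)$ has $|\alpha|\le1$. There are $s_i\in[-1,1]$ with $\sum_is_ix_i=0$, where $s_i$ is the sign of $e_i-x_i\T\theta$ whenever this residual is nonzero. Let $S$ be the sum of $s_i$ over the ordinary points of block $j$, and let $s_0$ belong to its extreme point.

The second coordinate of the equation gives $|S+Ks_0/2|\le1$, so $|S|<0.8K$. As the block is bad, this forces $|a\alpha+B_j\beta|\le t_0$, and hence $B_j|\beta|\le t_0+1$. The extreme residual is then nonzero, so $|s_0|=1$ and $|S|\ge K/2-1>K/4$. Moreover, the earlier ordinary points of the stage have $|x_i\T\theta|\le2a$. The first coordinate therefore gives $a|S|\le W+G\le aK/4$, a contradiction.
\end{proof}

\section{The Solution}

We use two assumptions.

\begin{assumption}\label{asm.1}
There are $r\in(0,1]$ and $\kappa,L>0$ such that, for every $i$, $\mu_i(0)=0$ and
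$\kappa(t-s)\le\mu_i(t)-\mu_i(s)\le L(t-s)$ whenever $-r\le s\le t\le r$.
\end{assumption}

\begin{assumption}\label{asm.2}
There are $p>1$ and $M<\infty$ such that $\E\min\{|e_i|,1+\|x_i\|\}^p\le M$ for every $i$.
\end{assumption}

For quantile regression, Assumption~\ref{asm.1} says that the relevant quantile of $e_i$ is zero and that $e_i$ has a density between $\kappa$ and $L$ near zero. Assumption~\ref{asm.2} holds for all error laws if the regressors are bounded, and for all designs if $\sup_i\E|e_i|^p<\infty$. Constants $c,C$, with or without subscripts, depend only on $d,r,\kappa,L,p,M$. They never depend on the design.

The proof has three parts. We first replace the link. We then show that, at scale $R$, about $R^2$ parallelepipeds capture all directions that interact appreciably with the early observations, however long the sequence continues. Finally, we show that the noise is large on each parallelepiped with probability $O(R^{-1-p})$. A union bound therefore succeeds when $p>1$.

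Let $b_i\in[1,\infty]$ satisfy $\E\min\{|e_i|,b_i\}^p\le M$. Our main choice is $b_i=1+\|x_i\|$. With $\pi_i$ the projection onto $[-b_i,b_i]$, define
\[
\ell_i(t)=\rho(e_i-\pi_it)-\rho(e_i)+|t-\pi_it|,\qquad F_n(\beta)=\sum_{i\le n}\ell_i(x_i\T\beta).
\]
The link of $F_n$ equals $\mu_i$ inside $(-b_i,b_i)$ and $\pm1$ outside $[-b_i,b_i]$. This objective is used only in the analysis. Put
\[
g_i=\E\ell_i,\qquad\xi_i=\ell_i-g_i,\qquad\phi(t)=\min\{|t|,\sqrt{|t|}\}.
\]

\begin{lemma}\label{lem.ext}
Each $\ell_i$ is convex and $1$-Lipschitz. There are random variables $Y_i$ with $\E Y_i^p\le C$ such that, for all $s,t\in\R$,
\begin{align}
g_i(s+t)-g_i(s)&\ge c_1\phi(t)^2-C_1\phi(s)\phi(t),\label{eq.mean}\\
|\xi_i(t)-\xi_i(s)|&\le Y_i.\label{eq.osc}
\end{align}
The set $\mathcal A_n$ of minimizers of $F_n$ is nonempty and compact.
\end{lemma}

\begin{proof}
The slopes inside $[-b_i,b_i]$ are nondecreasing and lie in $[-1,1]$, which gives the first claim. On $[-r,r]$ we have $g_i(t)=\int_0^t\mu_i\ge\kappa t^2/2$. By convexity, $g_i(t)\ge(\kappa r/2)\phi(t)^2$ for all $t$. The quantity $|g_i(s+t)-g_i(s)-g_i(t)|$ is at most $L|s||t|$ if $|s|,|t|\le r/2$. Otherwise, it is at most $2\min\{|s|,|t|\}\le(4/r)\phi(s)\phi(t)$. This proves \eqref{eq.mean}.

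Up to a nonrandom term, $\ell_i(t)-\ell_i(s)$ equals
\[
[\rho(e_i-\pi_it)-\rho(-\pi_it)]-[\rho(e_i-\pi_is)-\rho(-\pi_is)].
\]
This is bounded in absolute value by both $2|e_i|$ and $4b_i$. Hence \eqref{eq.osc} holds with $Y_i=4\min\{|e_i|,b_i\}+4\E\min\{|e_i|,b_i\}$. It follows that $\ell_i(t)\to\infty$ as $|t|\to\infty$. Since $V_n$ is invertible, $F_n$ is coercive.
\end{proof}

The function $\phi$ is subadditive, and $\phi(at)\le\sqrt{|a|}\,\phi(t)$ for $|a|\le1$. Both properties pass to
\[
N_n(\beta)=\Big(\sum_{i\le n}\phi(x_i\T\beta)^2\Big)^{1/2}\qquad\text{and}\qquad Q_{f,n}(\beta)=\sum_{i\le n}f_i\,\phi(x_i\T\beta),
\]
where $f$ is a nonnegative sequence. If its $\ell^2$ norm satisfies $\|f\|\le1$, then $Q_{f,n}\le N_n$.

A \emph{box of size $R$ and end time $\nu$} is a set
\[
P=\Big\{\sum_{l=1}^da_lu_l:|a_l|\le2\Big\},\qquad\text{where }N_\nu(u_l)\le R\text{ for all }l.
\]
Some $u_l$ may be zero. Put $z_i=2\sum_l|x_i\T u_l|$. The \emph{envelope} of $P$ is the sequence $\omega^P_i=\phi(z_i)\mathbf 1\{i\le\nu\}$. It satisfies
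\begin{equation}\label{eq.env}
\|\omega^P\|\le2dR,\qquad\phi(x_i\T\beta)\le\omega_i^P\quad(\beta\in P,\ i\le\nu).
\end{equation}

The next lemma is deterministic, and the number of boxes in it does not depend on the horizon $T$. Its proof uses two familiar devices: bases of maximal determinant, also called barycentric spanners \citep{ak}, and epochs defined by doubling a determinant \citep{aps}.

\begin{lemma}\label{lem.box}
Let $n_0\le m\le T$, $R\ge1$, $0<\sigma\le1$, $f\ge0$ and $\|f\|\le1$. There is a family of at most $C(R/\sigma)^2\log(2R/\sigma)$ boxes of size $R$ with the following property. If $m\le n\le T$ and $N_n(\beta)\le R$, then some box of the family with end time at least $n$ contains a point $\beta'$ such that
\[
Q_{f,n}(\beta-\beta')\le(4d+1)\sigma .
\]
\end{lemma}

\begin{proof}
Split $\{m,\ldots,T\}$ greedily into maximal intervals $[s,t]$ with $\sum_{s<i\le t}f_i^2\le(\sigma/R)^2$. There are at most $1+(R/\sigma)^2$ intervals. Fix one, and for $n\in[s,t]$ define
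\[
\mathcal K_n=\{N_n\le R\}\cup\{N_s\le R,\ Q_{f,s}\le\sigma\},\qquad
v_n=\max_{u_1,\ldots,u_d\in\mathcal K_n}|\det(u_1,\ldots,u_d)|.
\]
The sets $\mathcal K_n$ are compact, have nonempty interior, and decrease with $n$. Also $\mathcal K_s=\{N_s\le R\}$, and $(\sigma/R)^2\mathcal K_s\subseteq\{N_s\le\sigma\}\subseteq\mathcal K_t$. Therefore $v_t\ge(\sigma/R)^{2d}v_s$.

Group the times $n$ by the value of $\lfloor\log_2(v_s/v_n)\rfloor$. There are at most $1+2d\log_2(R/\sigma)$ groups. For a group with last element $\nu$, take a basis $u_1,\ldots,u_d$ attaining $v_\nu$. Its box has end time $\nu$ and is generated by those $u_l$ with $N_\nu(u_l)\le R$.

Let $n$ belong to this group and let $N_n(\beta)\le R$. By Cramer's rule, $\beta=\sum_la_lu_l$ with $|a_l|\le v_n/v_\nu\le2$. Let $\beta'$ be the part of this sum along the generators of the box. The other $u_l$ satisfy $Q_{f,s}(u_l)\le\sigma$, so $Q_{f,s}(\beta-\beta')\le2d\sigma$. Since $N_n(\beta-\beta')\le(2d+1)R$, the Cauchy--Schwarz inequality shows that the indices $s<i\le n$ add at most $(2d+1)\sigma$.
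\end{proof}

We next control the noise, beginning with a standard estimate for monotone functions.\footnote{All suprema below are taken over Euclidean parameters of jointly Borel functions. They are measurable once the probability space is completed.}

\begin{lemma}\label{lem.vc}
Let $H_1,\ldots,H_\nu$ be independent random nondecreasing functions from $\R$ to $[-1,1]$, let $w\in\R^\nu$, and set
\[
Z=\sup_{n\le\nu,\ \gamma\in\R^d}\Big|\sum_{i\le n}w_i\big(H_i(x_i\T\gamma)-\E H_i(x_i\T\gamma)\big)\Big|.
\]
Then $\E Z\le C\|w\|$ and $\PP(Z>\E Z+t\|w\|)\le e^{-t^2/2}$ for $t>0$.
\end{lemma}

\begin{proof}
Fix the functions $H_i$ and a level $v$. The sets $\{i:H_i(x_i\T\gamma)>v\}$ cannot shatter $d+1$ indices. Indeed, take a nontrivial relation $\sum a_ix_i=0$ among them. If $\gamma$ selects $\{a_i>0\}$ and $\gamma'$ selects $\{a_i<0\}$, then $\sum a_ix_i\T(\gamma-\gamma')>0$, which is impossible. Intersecting with initial segments gives a class $\mathcal S_v$ of VC dimension at most $d+1$.

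For independent random signs $\epsilon_i$, Dudley's entropy bound for VC classes gives $\E\sup_{S\in\mathcal S_v}|\sum_{i\in S}\epsilon_iw_i|\le C\|w\|$ \citep[Corollary 2.2.8 and Theorem 2.6.4]{vw}. Symmetrization and the identity $H_i+1=\int_{-1}^1\mathbf 1\{H_i>v\}\,dv$ now bound $\E Z$. Changing $H_i$ changes $Z$ by at most $2|w_i|$, so the tail bound is the bounded differences inequality \citep{mcd}.
\end{proof}

\begin{lemma}\label{lem.noise}
Put $c_2=c_1/(4d+2)^2$. Call a box $P$ of size $R\ge1$ and end time $\nu$ \emph{quiet} if
\[
\Big|\sum_{i\le n}\big[\xi_i(x_i\T(\gamma+\beta))-\xi_i(x_i\T\gamma)\big]\Big|\le\frac{c_2}{4}R^2
\qquad\text{for all }n\le\nu,\ \beta\in P,\ \gamma\in\R^d.
\]
A nonrandom box fails to be quiet with probability at most $CR^{-1-p}$.
\end{lemma}

\begin{proof}
Let $\zeta=1-1/p$ and $I=\{i\le\nu:z_i>R^{2-\zeta}\}$. By \eqref{eq.env}, $|I|\le4d^2R^\zeta$. By \eqref{eq.osc}, the indices in $I$ contribute at most $\sum_{i\in I}Y_i$, whose $L^p$ norm is at most $CR^\zeta$. This exceeds $c_2R^2/8$ with probability at most $CR^{-(2-\zeta)p}=CR^{-1-p}$.

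The remaining indices satisfy $\sum z_i^2\le R^{2-\zeta}\sum\phi(z_i)^2\le4d^2R^{4-\zeta}$. Let $H_i$ be the right derivative of $\ell_i$. For $\beta=\sum_la_lu_l$, these indices contribute
\[
\sum_{l}a_l\int_0^1\sum_{i\le n,\ i\notin I}(x_i\T u_l)\,(H_i-\E H_i)\big(x_i\T(\gamma+s\beta)\big)\,ds .
\]
Apply Lemma~\ref{lem.vc} for each $l$ with $w_i=x_i\T u_l\,\mathbf 1\{i\notin I\}$, so that $\|w\|\le CR^{2-\zeta/2}$. The supremum of the absolute value of this contribution exceeds $c_2R^2/8$ with probability at most $C\exp(-cR^\zeta)$.
\end{proof}

We can now bound all later minimizers at once, in the norm given by the first $m$ observations.

\begin{lemma}\label{lem.max}
For every $m\ge n_0$ and $A\ge1$,
\[
\PP\Big(\sup_{n\ge m}\ \sup_{\Delta\in\mathcal A_n}\|\Delta\|_{V_m}>A\Big)\le CA^{-(p-1)/3}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $m\le n\le T$ with constants independent of $T$. Let $\varepsilon=c_2/(8dC_1)$. There is a constant integer $J$ such that, for all $n$ and $R$,
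\begin{equation}\label{eq.pigeon}
\text{among any $J$ points of }\{N_n\le2dR\},\text{ two satisfy }N_n(\beta-\beta')\le\varepsilon R.
\end{equation}
To see this, expand the points in a basis of maximal determinant chosen from that set. All coefficients lie in $[-1,1]$. If the coefficients of two points differ by at most $\delta\le1$, then $N_n(\beta-\beta')\le2d^2\sqrt\delta R$, and the pigeonhole principle applies. Put $w=(d+1)J$, and let $k_0$ be any integer above a sufficiently large constant.

\emph{Step 1: nonrandom weights and boxes.} For $k\ge k_0$, let $\sigma_k=k^{-6k}$ and $\mathcal R_k=\{2^j:k^2\le j\le k^3\}$. We define sequences $f^k\ge0$ with $\|f^k\|\le1$, starting from
\[
f_i^{k_0}=\big(x_i\T V_m^{-1}x_i/d\big)^{1/2}\,\mathbf 1\{i\le m\}.
\]
Given $f^k$ and $R\in\mathcal R_k$, let $\mathcal P_{k,R}$ be the family that Lemma~\ref{lem.box} provides for $(f^k,\sigma_k,R)$. It has at most $Ck^3R^2/\sigma_k^2$ members. By \eqref{eq.env}, the coordinatewise maximum $\omega^{k,R}$ of their envelopes has norm at most $C_2k^{3/2}R^2/\sigma_k$. Set
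\[
f^{k+1}=k^{-3}\Big(f^k+\sum_{R\in\mathcal R_k}\frac{\sigma_k\,\omega^{k,R}}{C_2k^{3/2}R^2}\Big).
\]
The bracket has at most $k^3$ terms of norm at most $1$, so $\|f^{k+1}\|\le1$. By Lemma~\ref{lem.noise}, all boxes in all these families are quiet, except on an event of probability at most
\begin{equation}\label{eq.prob}
C\sum_{k\ge k_0}k^{12k+3}\,2^{-(p-1)k^2}.
\end{equation}

From now on assume that all boxes are quiet, and fix $n\in[m,T]$ and $\Delta\in\mathcal A_n$. Write $N=N_n$ and $q_k=Q_{f^k,n}/\sigma_k$. Since $\sigma_{k+1}\le k^{-6}\sigma_k$, the construction gives, for every $\beta$ and $P\in\mathcal P_{k,R}$,
\begin{equation}\label{eq.hier}
q_k(\beta)\le k^{-3}q_{k+1}(\beta),\qquad
\sum_{i\le n}\omega_i^P\phi(x_i\T\beta)\le C_2k^{-3/2}R^2q_{k+1}(\beta).
\end{equation}
Define
\[
D_k=\min\{N(\beta):q_k(\Delta-\beta)\le6d\}.
\]
The minimum is attained, and $D_k\le D_{k+1}\le N(\Delta)$. We claim that, for $K\ge k_0$,
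\begin{equation}\label{eq.claim}
(2d+1)D_{K+w}\le2^{K^3}\quad\Longrightarrow\quad D_K\le2^{(K+w)^2}.
\end{equation}
In Steps 2 and 3, suppose that the first inequality holds and the second fails.

\emph{Step 2: one vector that serves $J$ consecutive indices.} For $0\le l\le d+1$, let $\gamma_l$ attain $D_{K+lJ}$. The $d+1$ vectors $\delta_l=\gamma_{l+1}-\gamma_l$ are linearly dependent. Dividing a relation by a coefficient of largest absolute value gives $\delta_l=\sum_{j\ne l}a_j\delta_j$ for some $l\le d$, with $|a_j|\le1$. Put $k=K+lJ$ and
\[
\beta=\gamma_l+\sum_{j<l}a_j\delta_j=\gamma_{l+1}-\sum_{j>l}a_j\delta_j .
\]
The first expression gives $N(\beta)\le(2d+1)D_k$. For $j\ge l+1$ we have $q_{k+J}(\Delta-\gamma_j)\le6d$, so the second expression gives $q_{k+J}(\Delta-\beta)\le6d(2d+1)$. As $k_0$ is large, \eqref{eq.hier} yields
\begin{equation}\label{eq.small}
q_j(\Delta-\beta)\le1\qquad(k\le j<k+J).
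\end{equation}

\emph{Step 3: a point with a smaller objective value.} Let $R$ be the least power of two with $R\ge(2d+1)D_k$. Our supposition gives $2^{(K+w)^2}\le R\le2^{K^3}$, so $R\in\mathcal R_j$ for $k\le j<k+J$. For each such $j$, Lemma~\ref{lem.box} gives a box $P_j\in\mathcal P_{j,R}$ with end time at least $n$, and a point $\beta_j\in P_j$ with $q_j(\beta-\beta_j)\le4d+1$. By \eqref{eq.small}, $q_j(\Delta-\beta_j)\le6d$. Consequently,
\[
\frac{R}{4d+2}\le D_k\le D_j\le N(\beta_j)\le2dR .
\]
By \eqref{eq.pigeon}, there are $j<j'$ with $N(\beta_{j'}-\beta_j)\le\varepsilon R$. Put
\[
\gamma=\Delta-\beta_j=(\Delta-\beta_{j'})+(\beta_{j'}-\beta_j).
\]
We have $q_{j+1}(\Delta-\beta_{j'})\le q_{j'}(\Delta-\beta_{j'})\le6d$. Use \eqref{eq.env} and \eqref{eq.hier} for the first summand of $\gamma$, and Cauchy--Schwarz for the second. For large $k_0$, this gives
\[
\sum_{i\le n}\phi(x_i\T\beta_j)\phi(x_i\T\gamma)\le6dC_2k_0^{-3/2}R^2+2d\varepsilon R^2\le\frac{c_2}{2C_1}R^2 .
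\]
Since $P_j$ is quiet, \eqref{eq.mean} now implies
\[
F_n(\Delta)-F_n(\gamma)\ge c_1N(\beta_j)^2-\frac{c_2}2R^2-\frac{c_2}4R^2\ge\frac{c_2}4R^2>0 .
\]
This contradicts $\Delta\in\mathcal A_n$ and proves \eqref{eq.claim}.

\emph{Step 4: downward induction.} Consider $K\in\{k_0,k_0+w,k_0+2w,\ldots\}$. The hypothesis of \eqref{eq.claim} holds for all large $K$, because $D_{K+w}\le N(\Delta)$. Its conclusion at $K+w$ implies its hypothesis at $K$, because $(2d+1)2^{(K+2w)^2}\le2^{K^3}$ for $K\ge k_0$. Therefore $D_{k_0}\le B:=2^{(k_0+w)^2}$.

We can thus write $\Delta=\beta+\gamma$ with $N(\beta)\le B$ and $Q_{f^{k_0},n}(\gamma)\le6d\sigma_{k_0}<d^{-1/2}$. From $|t|\le\phi(t)+\phi(t)^2$ we get $\|\beta\|_{V_m}\le B+B^2$. Next, any $u$ with $\|u\|_{V_m}=1$ satisfies $|x_i\T u|\le(x_i\T V_m^{-1}x_i)^{1/2}\le1$ for $i\le m$, so
\[
Q_{f^{k_0},n}(u)\ge d^{-1/2}\sum_{i\le m}(x_i\T u)^2=d^{-1/2}.
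\]
Since $Q_{f^{k_0},n}$ is nondecreasing along rays, $\|\gamma\|_{V_m}<1$. Hence $\|\Delta\|_{V_m}\le3\cdot4^{(k_0+w)^2}$.

For large $A$, take the largest $k_0$ for which this bound is at most $A$. Then $2^{k_0^2}=A^{1/2-o(1)}$, and \eqref{eq.prob} is at most $A^{-(p-1)/2+o(1)}$. The remaining values of $A$ are covered by enlarging $C$.
\end{proof}

It remains to undo the replacement of the link and to prove the converse.

\begin{theorem}[Main Theorem]\label{thm.main}
Let $\rho$ be convex and $1$-Lipschitz, and let Assumptions~\ref{asm.1} and~\ref{asm.2} hold.
\begin{enumerate}
\item If $\lambda_n\to\infty$, then $\hat\theta_n\to\theta^*$ almost surely. More precisely,
\[
\|\hat\theta_n-\theta^*\|=O\big(\lambda_n^{-1/2}(\log\lambda_n)^{4/(p-1)}\big)\quad\text{almost surely}.
\]
\item If $\lambda_n$ stays bounded and $\E\psi(e_i)^2>0$ for every $i$, then $\hat\theta_n$ does not converge to $\theta^*$, even in probability.
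\item If $\sup_i\E|e_i|^p\le M$, then for every design, every $m\ge n_0$ and every $A\ge1$,
\[
\PP\Big(\sup_{n\ge m}\|\hat\theta_n-\theta^*\|_{V_m}>A\Big)\le CA^{-(p-1)/3}.
\]
In particular, $a\T\hat\theta_n\to a\T\theta^*$ almost surely for every $a\in\R^d$ with $a\T V_n^{-1}a\to0$, whether or not $\lambda_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For parts 1 and 2, take $b_i=1+\|x_i\|$. Let $F_n^0(\beta)=\sum_{i\le n}[\rho(e_i-x_i\T\beta)-\rho(e_i)]$, so that $\Delta_n=\hat\theta_n-\theta^*$ minimizes $F_n^0$. The convex functions $F_n^0$ and $F_n$ agree on the closed unit ball. A point of the open unit ball therefore minimizes one if and only if it minimizes the other.

\emph{Part 1.} Let $m_j$ be the first $n\ge n_0$ with $\lambda_n\ge2^j$. Apply Lemma~\ref{lem.max} with $m=m_j$ and $A=j^{4/(p-1)}$. By the Borel--Cantelli lemma, almost surely, for all large $j$ and all $n\ge m_j$,
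\[
\sup_{\Delta\in\mathcal A_n}\|\Delta\|\le2^{-j/2}j^{4/(p-1)}.
\]
In particular, $\mathcal A_n$ eventually lies in the ball of radius $1/2$. The minimizers of $F_n^0$ then form a convex set whose intersection with the open unit ball is $\mathcal A_n$, so this set equals $\mathcal A_n$. Taking $j=\lfloor\log_2\lambda_n\rfloor$ gives the rate.

\emph{Part 2.} The compact sets $\{u:\|u\|=1,\ u\T V_nu\le\sup_k\lambda_k\}$ are nonempty and decrease with $n$. Take $u$ in their intersection and put $w_i=x_i\T u$. Then $0<\sum_iw_i^2<\infty$. Let $H_i$ be the right derivative of $\ell_i$ if $w_i\ge0$, and the left derivative otherwise.

By Assumption~\ref{asm.1} and $|H_i|\le1$, we have $|\E H_i(t)|\le C|t|$. Continuity of $\mu_i$ at zero implies that, almost surely, $H_i$ is continuous at zero with $H_i(0)=-\psi(e_i)$. Thus $S=\sum_iw_iH_i(0)$ converges in $L^2$ and has mean zero and positive variance.

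Suppose that $\Delta_n\to0$ in probability. Then $\Delta_n\in\mathcal A_n$ with probability tending to one, and Lemma~\ref{lem.max} with $m=n$ shows that $\|\Delta_n\|_{V_n}$ is bounded in probability. Put $\eta_m=(\sum_{i>m}w_i^2)^{1/2}$. When $\Delta_n\in\mathcal A_n$, the directional derivative of $F_n$ along $u$ is nonnegative, so for $m\le n$,
\[
0\le\sum_{i\le n}w_iH_i(x_i\T\Delta_n)\le\sum_{i\le m}w_iH_i(x_i\T\Delta_n)+Z_{m,n}+C\eta_m\|\Delta_n\|_{V_n}.
\]
Here $Z_{m,n}$ is the supremum in Lemma~\ref{lem.vc} for the weights $w_i\mathbf 1\{m<i\le n\}$, so $\E Z_{m,n}\le C\eta_m$. Letting first $n$ and then $m$ tend to infinity gives $S\ge0$ almost surely. This is impossible for a centered variable of positive variance.

\emph{Part 3.} Take $b_i=\infty$. Then $F_n=F_n^0$, and the inequality is Lemma~\ref{lem.max}. Since $|a\T\Delta_n|\le(a\T V_m^{-1}a)^{1/2}\|\Delta_n\|_{V_m}$, it follows that $\sup_{n\ge m}|a\T\Delta_n|\to0$ in probability. This supremum is nonincreasing in $m$, so the convergence is almost sure.
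\end{proof}

\section{Conclusion}

Under Assumptions~\ref{asm.1} and~\ref{asm.2}, and with nondegenerate scores, LAD, quantile and Huber regression are consistent on exactly the fixed designs identified by Lai, Robbins and Wei. Their weak and strong consistency coincide. For unrestricted designs, Theorem~\ref{thm.main} and Proposition~\ref{prop.counter} show that the critical moment exponent for LAD is $1$. We have not decided the boundary case, which includes Cauchy errors with unbounded regressors. We have also not optimized the logarithmic factor in the rate or the dependence of the constants on $d$.

\end{document}
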